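# Optimal adaptive acceleration for nonsmooth problems whose inexact model is a lower bound only at the solution

Claude

*Autonomous unpublished manuscript*

## Introduction

Large nonsmooth problems are common in applications, and their worst-case theory is discouraging. Accuracy $\varepsilon$ may cost order $\varepsilon^{-2}$ subgradients, against order $\varepsilon^{-1/2}$ gradients in the smooth convex case [1]. Nesterov's universal methods [2] connect the two cases by treating nonsmoothness as an error in a quadratic upper bound. The inexact oracle [3] and the inexact model [4] describe such artificial errors together with real ones.

Stonyakin [5] added an error proportional to the step length. In the form used for his fast method, the upper bound for a function $f$ on a closed convex set $Q\subset\mathbb R^n$ is
$$f(y)\le f_\delta(x)+\psi(y,x)+\omega(\|y-x\|),\qquad \omega(r)=\tfrac L2r^2+\Delta r+\delta. \tag{0.1}$$
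Here $f_\delta(x)\in[f(x)-\delta,f(x)]$, the model $\psi(\cdot,x)$ is convex, and $\psi(x,x)=0$. His Theorem 1.1 requires the model to be a lower bound only at a minimizer $x_*$:
$$f_\delta(x)+\psi(x_*,x)+\mu V(x_*,x)\le f^*=f(x_*), \tag{0.2}$$
where $V$ is a Bregman divergence. Let $V(x_*,x^0)\le R^2$ and write
$$S=\sqrt{LR^2/\varepsilon},\qquad T=\Delta R/\varepsilon .$$
For $\delta=0$, that theorem leads in [5, Section 3] to the gradient counts
$$O\Big((S^2+T^2)\log\frac1\varepsilon\Big)\quad(\mu=0),\qquad O\Big(\Big(\frac L\mu+\frac{\Delta^2}{\mu\varepsilon}\Big)\log^2\frac1\varepsilon\Big)\quad(\mu>0). \tag{0.3}$$
The accelerated count $O((S+T^2)\log\frac1\varepsilon)$ of [5, Theorem 3.2] assumes more: the model must lie below $f$ everywhere.

Global lower models are now well understood. The logarithm can be removed [2, 6], and much less knowledge of the parameters is needed [7–9]. Under (0.2) alone, the best bound we know for $\mu=\delta=0$ is $O(S^2+T^2)$, which follows from the analysis of the universal primal method in [2].

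Acceleration without convexity has been studied for star-convex and quasar-convex functions with exact gradients. The known methods use exact line search [10], bisection [11] or random momentum [12]. Hölder gradients and general norms are treated in [13], and Euclidean constraints in [14]. These analyses use the fact that the oracle returns a true derivative, which (0.1) does not guarantee. For arbitrary additive gradient errors, the accelerated bound in [15] contains a term that does not vanish.

This paper determines how much acceleration (0.1)–(0.2) permit for composite models. For $\mu=0$ and $\delta\le\varepsilon/16$, the oracle complexity has order
$$1+\sqrt{\frac{LR^2}{\varepsilon}}+\frac{(\sqrt L\,\Delta+L\sqrt\delta)\,R^2}{\varepsilon^{3/2}}+\frac{\Delta^2R^2}{\varepsilon^2}. \tag{0.4}$$
For $\delta=0$ this is $1+S+ST+T^2$. Thus $S^2$ in (0.3) becomes $S(1+T)$, and the logarithm disappears. The mixed term $ST$ is absent from the convex theory, and we prove that it is necessary here.

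The paper has four sections and a conclusion.

Section 1 fixes the assumptions and analyses one stage of a fast gradient method.

Section 2 contains the main result, Theorem 2.1. A deterministic method attains (0.4) in gradient evaluations, in any norm, with no information about $L$, $\Delta$ or $\delta$. Restarts give the corresponding improvement for $\mu>0$.

Section 3 uses randomization to attain (0.4) with function values counted as well. For true subgradients it also removes the mixed term, which gives the bound of [5, Theorem 3.2] without the logarithm and without convexity.

Section 4 proves the matching lower bound. It also shows that randomization is necessary for removing the mixed term, and that deterministic acceleration is impossible for arbitrary convex models $\psi$.

Throughout, $d$ is differentiable and 1-strongly convex on $Q$ with respect to $\|\cdot\|$, and $V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ge\frac12\|y-x\|^2$.

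## 1. The weak $(\delta,\Delta,L,\mu)$-model of a function and an estimate for one stage of a fast gradient method

**Definition 1.1.** The function $f$ has a *weak $(\delta,\Delta,L,\mu)$-model* if (0.1) and (0.2) hold for all $x,y\in Q$ and a fixed minimizer $x_*$. The model is *composite* if
$$\psi(y,x)=\langle g(x),y-x\rangle+h(y)-h(x),$$
where $h:Q\to\mathbb R$ is a known lower semicontinuous convex function. We call a request for $g(x)$ a *gradient evaluation*, although $g$ need not be a gradient.

**Remark 1.1.** Our assumptions differ from [5, Definition 1.2] in three ways.

- That definition refers to the minimizer nearest to $x$. We fix one minimizer, as the proof of [5, Theorem 1.1] does.
- It has $LV(y,x)$ where we have $\frac L2\|y-x\|^2$. These agree in the Euclidean case. For general relatively smooth functions, Bregman first-order methods cannot be accelerated [16].
- Our models are composite, as in [5, Example 1.1]. Theorem 4.2 shows that this restriction cannot simply be dropped.

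**Example 1.1.** Let $f=\varphi+h$, where $\varphi$ has an $L$-Lipschitz gradient and $\varphi(x)+\langle\nabla\varphi(x),x_*-x\rangle\le\varphi(x_*)$. Let $g=\nabla\varphi+e$ with $\|e(x)\|_*\le\Delta$ and $\langle e(x),x-x_*\rangle\ge0$. This gives a weak $(0,\Delta,L,0)$-model, and $g$ need not be a potential field.

Put $\varphi_\delta=f_\delta-h$ and $\ell_x(y)=f_\delta(x)+\psi(y,x)$. Since $f_\delta\le f$, inequality (0.1) gives
$$\varphi_\delta(y)\le\varphi_\delta(x)+\langle g(x),y-x\rangle+\omega(\|y-x\|). \tag{1.1}$$

The following stage combines the similar-triangles step [4] with a bisection on a segment, an idea taken from [11]. Its three sequences $w,y,u$ resemble those of schedule-free methods [17].

**Algorithm 1. One stage.**

*Input:* $u^0\in Q$, a weight $A>0$ and a length $m\ge1$.

Set $w^0=u^0$, $A_0=0$, $\tau_1=1$, and
$$\lambda=\frac A{(m+5)(m+6)},\qquad A_k=\lambda(k+5)(k+6),\qquad a_k=A_k-A_{k-1}\quad(k\ge1),$$
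$$\tau_k=\frac4{k+6}\quad(k\ge2).$$
For $k=1,\dots,m$, write $\tau=\tau_k$, $u=u^{k-1}$, $w=w^{k-1}$, $s=k^{-2}$, and do the following.

1. For $t\in[0,1]$ define $w(t)=w+t(u-w)$, $\;y(t)=(1-\tau)w(t)+\tau u$, and
$$H(t)=\varphi_\delta(y(t))+(1-\tau)\big[(1-t)h(w)+th(u)\big]+\tau h(u),$$
$$c(t)=A_{k-1}H(t)+(1-t)V(w,u).$$
2. If $c(1)\le c(0)$, set $\theta=1$. Otherwise use bisection on the grid $\{0,s,2s,\dots,1\}$ to find $\theta$ with $c(\theta)\le c(0)<c(\theta+s)$.
3. Set $y^k=y(\theta)$. Let $u^k$ minimize $a_k\ell_{y^k}(x)+V(x,u)$ over $x\in Q$, and let $G_k$ be the minimum value.
4. Set $x^k=(1-\tau)w(\theta)+\tau u^k$ and $w^k=(x^k-\tau_{k+1}u^k)/(1-\tau_{k+1})$.

*Output:* $x^m$, $u^m$ and $G=\sum_{k=1}^mG_k$.

The bisection maintains grid points $t_-<t_+$ with $c(t_-)\le c(0)<c(t_+)$, so it needs no continuity. Iteration $k$ uses one gradient and at most $2+\lceil2\log_2k\rceil$ function values. Since $\tau_{k+1}\le\tau_k$, we have $w^k\in[w(\theta),u^k]$, so all points lie in $Q$.

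**Theorem 1.1.** *Let $f$ have a composite weak $(\delta,\Delta,L,\mu)$-model. For all $A$ and $m$,*
$$G+\mu\sum_{k=1}^ma_kV(x_*,y^k)\le Af^*+V(x_*,u^0)-V(x_*,u^m). \tag{1.2}$$
*If $84LA\le(m+5)(m+6)$, then also*
$$f_\delta(x^m)-G/A\le2A\Delta^2+4m^2\delta. \tag{1.3}$$

*Proof.* Write $\ell=\ell_{y^k}$. The optimality condition for $u^k$ gives the three-point inequality
$$G_k+V(z,u^k)\le a_k\ell(z)+V(z,u^{k-1})\qquad(z\in Q). \tag{1.4}$$
Taking $z=x_*$, applying (0.2) and summing proves (1.2).

Now assume $84\lambda L\le1$. Put $\Phi_0=0$ and
$$F_k=\varphi_\delta(x^k)+(1-\tau_{k+1})h(w^k)+\tau_{k+1}h(u^k),\qquad \Phi_k=A_kF_k+V(w^k,u^k).$$
Convexity of $h$ gives $\Phi_k\ge A_kf_\delta(x^k)$. In iteration $k$ we have $c(0)=\Phi_{k-1}$. Define
$$p(t)=\langle g(y(t)),u-w\rangle+h(u)-h(w),$$
$$D_k=c(\theta)-c(0)-A_{k-1}\tau(1-\theta)p(\theta).$$

*Step 1.* We show that every choice of $\theta\in[0,1]$ gives
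$$\Phi_k-\Phi_{k-1}-G_k\le2a_k^2\Delta^2+A_k\delta+D_k. \tag{1.5}$$
Let $r=\|u^k-u\|$. For $k=1$ we have $D_1=0$, $y^1=u^0$, $w^1=x^1=u^1$ and $a_1L\le\frac12$. Hence
$$\Phi_1-G_1\le a_1\omega(r)-\tfrac12r^2\le a_1^2\Delta^2+A_1\delta .$$

Let $k\ge2$ and $w'=w(\theta)$. Then $a_k=2\lambda(k+5)$, $A_k\tau=2a_k$ and $x^k-y^k=\tau(u^k-u)$. By (1.1) and convexity of $h$,
$$F_k\le(1-\tau)\ell(w')+\tau\ell(u^k)+\omega(\tau r).$$
By convexity of $V(\cdot,u^k)$ and (1.4),
$$V(w^k,u^k)\le V(w',u^k)\le V(w',u)+a_k\ell(w')-G_k.$$
Multiply the first inequality by $A_k$ and add the second. Using $A_k(1-\tau)+a_k=A_{k-1}$ and $G_k\ge a_k\ell(u^k)+r^2/2$, we obtain
$$\Phi_k-G_k\le A_{k-1}\ell(w')+V(w',u)+A_k\omega(\tau r)-r^2. \tag{1.6}$$
Since $A_k\tau^2L\le16\lambda L\le1$,
$$A_k\omega(\tau r)-r^2\le-\tfrac12r^2+2a_k\Delta r+A_k\delta\le2a_k^2\Delta^2+A_k\delta.$$
Finally, $w'-y^k=-\tau(1-\theta)(u-w)$ and $h(w')\le(1-\theta)h(w)+\theta h(u)$, so
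$$\ell(w')\le H(\theta)-\tau(1-\theta)p(\theta).$$
Also $V(w',u)\le(1-\theta)V(w,u)$. Substitution in (1.6) gives (1.5).

*Step 2.* We bound $D_k$ for $k\ge2$. Let $B=A_{k-1}$, $\rho=\|u-w\|$ and $\sigma=\tau/(1-\tau)=4/(k+2)$. Then $BLs\le\frac12$ and $\sigma B\le3a_k$. For $t\le1-s$, inequality (1.1) gives
$$\frac{c(t+s)-c(t)}s\le B(1-\tau)p(t)+\frac{B\omega(s\rho)}s-\frac{\rho^2}2\le B(1-\tau)p(t)+B^2\Delta^2+Bk^2\delta .$$
Therefore, at every grid point $\theta$,
$$D_k\le\Big[c(\theta)-c(0)-\sigma(1-\theta)\frac{c(\theta+s)-c(\theta)}s\Big]+3a_k\big(A_{k-1}\Delta^2+k^2\delta\big), \tag{1.7}$$
where the term with the difference quotient is zero for $\theta=1$. The choice of $\theta$ in the algorithm makes the bracket nonpositive.

*Step 3.* Sum (1.5) over $k$ and use
$$\sum_k(2a_k^2+3a_kA_{k-1})\le2\sum_k(A_k^2-A_{k-1}^2)=2A^2,\qquad \sum_k(A_k+3a_kk^2)\le4m^2A.$$
Together with $\Phi_m\ge Af_\delta(x^m)$, this proves (1.3). ∎

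**Remark 1.2.** Estimating the error along $[w,u]$ directly would leave a term of order $\Delta\|u-w\|$. Moving $w$ towards $u$ decreases $V(w,u)$, and Step 2 uses this decrease to absorb that term. This is why $\Delta$ does not limit the attainable accuracy.

## 2. Convergence rate of a fast gradient method with adaptive tuning to $\delta$, $\Delta$ and $L$

By Theorem 1.1, a stage must be long enough for $L$ and short enough for $\Delta$ and $\delta$. Limiting acceleration to control errors is the idea of intermediate gradient methods [18]. Here the left side of (1.3) is computable, so a suitable stage length can be found by trial.

**Algorithm 2. Adaptive fast gradient method for a weak model.**

*Input:* $x^0\in Q$, a number $R>0$ with $V(x_*,x^0)\le R^2$, and $\varepsilon>0$.

Set $u=x^0$, $W=0$ and $\overline W=2R^2/\varepsilon$. For rounds $N=1,2,4,\dots$, and within each round for $m=1,2,4,\dots,N$, do the following.

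1. Run Algorithm 1 from $u$ with length $m$ and weight $A=m\overline W/N$.
2. If $f_\delta(x^m)-G/A>\varepsilon/2$, discard the stage and pass to the next pair $(N,m)$.
3. Otherwise accept it and set $u:=u^m$, $W:=W+A$. Stop if $W\ge\overline W$, and return to item 1 if not.

*Output:* the point $\hat x$ with the least $f_\delta$ among the accepted points $x^m$. Also output the minimizer $\hat y$ over $Q$ of $\sum a_kV(\cdot,y^k)$, where the sum runs over all iterations of accepted stages.

**Theorem 2.1.** *Let $f$ have a composite weak $(\delta,\Delta,L,\mu)$-model with $\mu\ge0$ and $16\delta\le\varepsilon$. Put*
$$N_*=\max\Big\{1,\;19S,\;74ST,\;16T^2,\;1344\,S^2\sqrt{\delta/\varepsilon}\Big\}. \tag{2.1}$$
*Algorithm 2 stops after at most $16N_*$ gradient evaluations and $O(N_*\log 2N_*)$ function evaluations, and*
$$f(\hat x)-f^*+\mu V(x_*,\hat y)\le\varepsilon+\delta. \tag{2.2}$$

*Proof.* Each accepted stage starts where the previous accepted stage ended, so the inequalities (1.2) telescope. Each also satisfies $G\ge A(f_\delta(\hat x)-\varepsilon/2)$. At termination, therefore,
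$$W\big(f_\delta(\hat x)-\varepsilon/2\big)+\mu\sum a_kV(x_*,y^k)\le Wf^*+R^2.$$
The function $\sum a_kV(\cdot,y^k)$ is nonnegative and equals $Wd$ plus an affine function. Optimality of $\hat y$ thus gives $WV(x_*,\hat y)\le\sum a_kV(x_*,y^k)$. Since $R^2/W\le\varepsilon/2$ and $f\le f_\delta+\delta$, we obtain (2.2).

Consider a round with $N\ge N_*$. Let $m$ be the least of the numbers $1,2,4,\dots$ with $m\ge168S^2/N$. Then $84LA=168mS^2/N\le m^2$, so (1.3) applies. Either $m=1$ or $m<336S^2/N$. In both cases, (2.1) and $16\delta\le\varepsilon$ give
$$m\le N,\qquad16mT^2\le N,\qquad16m^2\delta\le\varepsilon.$$
Consequently
$$2A\Delta^2+4m^2\delta=\frac{4mT^2}N\varepsilon+4m^2\delta\le\frac\varepsilon2. \tag{2.3}$$
Every stage with this $m$ is accepted, so the algorithm stops in this round at the latest.

In round $N$, at most one stage of each length is discarded. These stages use fewer than $2N$ gradients in total. An accepted stage adds weight $\overline W/N$ per gradient. So the accepted stages of the round use fewer than $N$ gradients before the last one, and at most $N$ in it. A round thus costs less than $4N$. The last round has $N<2N_*$, and summing over rounds gives $16N_*$. Each gradient is accompanied by $O(\log 2N_*)$ function values. ∎

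**Remark 2.1.** The number $N_*$ has the order (0.4), and always $N_*=O(1+S^2+T^2)$. For $\delta=0$ and $1+T\le S$, the gain over $S^2+T^2$ has order $S/(1+T)$. For $T\ge S$ the two bounds have the same order. The error $\delta$ does not accumulate. No initial guesses $L_0,\Delta_0,\delta_0$ are needed, so the factors in [5, Remarks 1.3 and 3.1] that measure their quality do not arise.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, let $\mu>0$ be known. Then a point with $f(\hat x)-f^*\le\varepsilon+\delta$ can be found with*
$$O\left(\Big(1+\sqrt{\frac L\mu}\Big)\log\Big(2+\frac{\mu R^2}\varepsilon\Big)+\frac{\sqrt L\,\Delta+L\sqrt\delta}{\mu\sqrt\varepsilon}+\frac{\Delta^2}{\mu\varepsilon}\right) \tag{2.4}$$
*gradient evaluations.*

*Proof.* For $j=0,1,\dots$, run Algorithm 2 with $R_j^2=2^{-j}R^2$ and $\varepsilon_j=\max\{\varepsilon,\mu R_j^2/4\}$. Start each run after the first at the preceding $\hat y$, and stop after the first run with $\varepsilon_j=\varepsilon$.

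In every earlier run, (2.2) gives $V(x_*,\hat y)\le2\varepsilon_j/\mu=R_{j+1}^2$, so all inputs are valid. In run $j$ we have $S\le2\sqrt{L/\mu}$ and $T\le2\Delta/\sqrt{\mu\varepsilon_j}$. There are $O(\log(2+\mu R^2/\varepsilon))$ runs, and the terms of (2.1) that depend on $\varepsilon_j$ are bounded by geometric sums. ∎

## 3. A randomized variant and its application to nonsmooth problems with true subgradients

Item 2 of Algorithm 1 can be replaced by sampling. Using a random point of a segment to turn a derivative into an expected increment is a known device; see [12, 19, 20]. For $k\ge2$ and $\sigma=4/(k+2)$, consider two rules:
$$\mathbb P(\theta=t\mid\theta\ge t)=\frac1{1+\sigma(1-t)/s},\qquad t\in\{0,s,\dots,1\}, \tag{3.1}$$
$$\mathbb P(\theta>t)=(1-t)^{1/\sigma},\qquad t\in[0,1]. \tag{3.2}$$
For $k=1$ take $\theta=1$. Neither rule evaluates $c$. Inequalities (1.2) and (1.5) remain valid, since they hold for every $\theta$.

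**Theorem 3.1.** *Under the assumptions of Theorem 2.1, let $L,\Delta,\delta$ be known. A randomized method attains $\mathbb Ef(\hat x)-f^*\le\varepsilon+\delta$ with at most $2N_*$ gradients and $2N_*$ function values.*

*Proof.* Under (3.1) we have $\mathbb P(\theta>t)=\sigma(1-t)s^{-1}\mathbb P(\theta=t)$. Conditionally on the past,
$$\mathbb E[c(\theta)-c(0)]=\sum_{t<1}\mathbb P(\theta>t)\big(c(t+s)-c(t)\big).$$
So the bracket in (1.7) has mean zero, and (1.3) holds in expectation.

Let $N$ be the least power of two with $N\ge N_*$, and take $m$ and $A$ as in (2.3). Run $N/m$ consecutive stages without tests and output the $x^m$ with the least $f_\delta$. Only this comparison needs function values. The total weight is $\overline W$, so summing (1.2) and (1.3) proves the claim. ∎

**Definition 3.1.** A composite model is *exact* if $\delta=0$, $g$ is Borel measurable, and $\varphi=f-h$ satisfies
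$$\varphi(y)-\varphi(x)=\int_0^1\langle g(x+t(y-x)),y-x\rangle\,dt\qquad(x,y\in Q).$$

This holds for subgradients of a convex $\varphi$, and for the gradient of any $C^1$ function. In an exact model, $\Delta$ measures nonsmoothness only.

**Theorem 3.2.** *Let $f$ have an exact weak $(0,\Delta,L,0)$-model, and put $N_0=\max\{1,26S,256T^2\}$. A randomized method that uses neither $L$ nor $\Delta$ stops almost surely, and its output always satisfies $f(\hat x)-f^*\le\varepsilon$. In expectation it uses at most $6N_0$ gradients and $12N_0$ function values.*

*Proof.* For $m=1,2,4,\dots$, run one stage from $x^0$ with $A=8R^2/\varepsilon$ and rule (3.2). Stop and output $x^m$ as soon as
$$Z:=f(x^m)-(G-R^2)/A\le\varepsilon .$$
By (1.2), $Z\ge f(x^m)-f^*\ge0$, so the output is correct.

By exactness, $c$ is absolutely continuous, and $c'(t)\le A_{k-1}(1-\tau)p(t)$ almost everywhere. Under (3.2), $\mathbb P(\theta>t)$ equals $\sigma(1-t)$ times the density of $\theta$. Hence, conditionally on the past,
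$$\mathbb E[c(\theta)-c(0)]=\mathbb E[\sigma(1-\theta)c'(\theta)],\qquad\text{and so}\qquad\mathbb ED_k\le0.$$

Let $m\ge N_0$. Then $84LA=672S^2\le m^2$, so (1.5) applies. We may take full expectations, because $\Phi_k-\sum_{i\le k}G_i\ge-R^2$ by (0.2) and (1.4). Also $a_k\le2A/m$ for all $k$; for $k=1$ this is the inequality $21m\le(m+5)(m+6)$. Therefore
$$\mathbb EZ\le\frac{R^2}A+\frac{2\Delta^2}A\sum_ka_k^2\le\frac\varepsilon8+\frac{32T^2}m\varepsilon\le\frac\varepsilon4 .$$
By Markov's inequality, each such stage fails with probability at most $1/4$.

Let $m_0<2N_0$ be the first length with $m_0\ge N_0$. The expected number of gradients is at most $m_0+m_0\sum_{i\ge0}(2/4)^i\le6N_0$. A stage uses $m+1\le2m$ function values. ∎

## 4. Lower complexity bounds for problems with a weak model

In this section the norm is Euclidean, $V(y,x)=\frac12\|y-x\|^2$, $h=0$ and $x^0=0$. The set $Q$ is a ball centred at the origin. Query budgets do not depend on the dimension $n$, and the output counts as a final value query.

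The objective below is a version of the classical chain quadratic, hidden by a random rotation as in [21, 22]. The new ingredient is the field $g$, which satisfies (0.2) while revealing only one direction per query.

**Theorem 4.1.** *Let $L\ge2\mu>0$ and $\Delta^2\ge128\mu\varepsilon$, and let $M$ be a positive even integer with*
$$M\le\frac{\sqrt L\,\Delta}{64\mu\sqrt\varepsilon}.$$
*Consider a randomized method with at most $M/2$ gradient evaluations and any fixed number of function evaluations. For large $n$, there is a strongly convex quadratic $f$ with a composite weak $(0,\Delta,L,\mu)$-model and $V(x_*,0)=4\varepsilon/\mu$, such that $f(\hat x)-f^*>\frac32\varepsilon$ with probability at least $0.9$.*

*Proof.* Rescaling $x$ multiplies $L$, $\mu$ and $\Delta^2$ by a common factor and preserves the hypotheses. We may therefore assume $\mu M=8\varepsilon$. Then
$$4\mu\sqrt M\le\Delta,\qquad8\mu M\le(L\Delta^2)^{1/3}. \tag{4.1}$$

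*Step 1: the instance.* Let $v_1,\dots,v_M$ be orthonormal and $v_0=0$. Put $x_*=\sum v_i$ and $Q=\{\|x\|\le\sqrt M\}$. For a small $\eta\in(0,\frac1{16M}]$, define $z_0=0$ and
$$x_i=\langle v_i,x\rangle,\quad z_i=x_i-1,\quad t_i=z_i-z_{i-1},\quad s_i=(|t_i|-2\eta)_+,\quad\rho=\max_i|z_i|.$$
The function
$$f(x)=\frac L{16}\sum_{i=1}^Mt_i^2+\frac\mu2\|x-x_*\|^2$$
has $f^*=0$, and its gradient is Lipschitz with constant $L/2+\mu\le L$. For $\rho<\frac12$ put $g=\nabla f$. For $\rho\ge\frac12$ put
$$g(x)=\frac L8\sum_is_i\operatorname{sign}(t_i)(v_i-v_{i-1})+\mu x+\frac\Delta{2\|s\|}\sum_is_i\operatorname{sign}(z_i)v_i. \tag{4.2}$$
In the second case, summing $z_i^2-z_{i-1}^2\le2|z_i||t_i|$ up to an index where $|z_i|=\rho$ gives $\rho^2\le2\sum s_i|z_i|+4\eta M\rho$. Hence
$$\sum_is_i|z_i|\ge\rho^2/4. \tag{4.3}$$
In particular $s\ne0$, so (4.2) is well defined.

*Step 2: the model inequalities.* By (4.1), for small $\eta$,
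$$\|g-\nabla f\|\le\tfrac12L\eta\sqrt M+\mu\sqrt M+\tfrac12\Delta\le\tfrac78\Delta .$$
This gives (0.1). Condition (0.2) says that
$$\kappa:=\langle g(x),x-x_*\rangle-f(x)-\tfrac\mu2\|x-x_*\|^2\ge0.$$
With $\nabla f$ in place of $g$, this quantity equals $\frac L{16}\sum t_i^2$. That settles the case $\rho<\frac12$.

For $\rho\ge\frac12$, use $2s_i|t_i|-t_i^2\ge s_i^2-4\eta^2$, $\;\langle x_*,x-x_*\rangle\ge-M\rho$ and (4.3):
$$\kappa\ge\frac L{16}\|s\|^2+\frac{\Delta\rho^2}{8\|s\|}-\mu M\rho-\frac L4M\eta^2.$$
By the arithmetic–geometric mean inequality, the first two terms sum to at least $\frac3{16}(L\Delta^2\rho^4)^{1/3}\ge\frac17(L\Delta^2)^{1/3}\rho$. By (4.1), for small $\eta$,
$$\kappa\ge\tfrac1{112}(L\Delta^2)^{1/3}-\tfrac L4M\eta^2>0.$$

*Step 3: one direction per gradient.* Suppose $k\le M/2$ gradient queries have been answered. Call the next query $x$ *good* if $|x_i|\le\eta$ for all $i>k$. For a good query,
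$$f(x)\ge\tfrac14\mu M(1-\eta)^2>\tfrac32\varepsilon .$$
Moreover $\rho\ge\frac12$, and $s_i=0$ for $i\ge k+2$. So $f(x)$ is determined by $x$ and the numbers $x_i$, and $g(x)$ needs only $v_1,\dots,v_{k+1}$ in addition.

Choose the frame $(v_i)$ uniformly at random, and follow the method until its first query that is not good. Let $Y$ be the span of $v_1,\dots,v_k$ and the queries so far. Record the random seed, the queries, and all projections $P_Yv_i$. The record determines the answers received.

Applying to the frame an orthogonal map that fixes $Y$ pointwise leaves the record unchanged. The conditional law of the frame is therefore invariant under such maps. Put $\pi=\sum_{i>k}\|P_Yv_i\|^2$, which is initially zero. The space $Y$ grows in two ways.

- A new query adds at most one unit vector $b\perp Y$, determined by the record. By invariance, $\mathbb E\langle b,v_i\rangle^2\le1/(n-\dim Y)$.
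- A gradient answer adds the unit vector $b$ proportional to $v_{k+1}-P_Yv_{k+1}$. If $\pi\le\frac12$, then $\pi$ at most doubles, because for $i>k+1$
$$\langle b,v_i\rangle^2=\frac{\langle P_Yv_{k+1},P_Yv_i\rangle^2}{1-\|P_Yv_{k+1}\|^2}\le\|P_Yv_i\|^2.$$

The number of steps is bounded, so the largest value of $\pi$ tends to zero in probability as $n\to\infty$. Once a query has been added to $Y$, it satisfies $|x_i|\le\sqrt{M\pi}$ for $i>k$. For large $n$, all queries are thus good with probability at least $0.9$. By averaging, the same holds for some fixed frame. ∎

**Corollary 4.1.** *Let $16\delta\le\varepsilon$ and let $N_*$ exceed a suitable absolute constant. For composite weak $(\delta,\Delta,L,0)$-models with $V(x_*,x^0)\le R^2$, the least number of oracle calls that guarantees expected error $\varepsilon+\delta$ in all dimensions is $\Theta(N_*)$.*

*Proof.* Theorem 3.1 gives the upper bound. In high dimension, randomized first-order methods need $\Omega(S)$ calls for convex functions with $L$-Lipschitz gradient [21]. They need $\Omega(T^2)$ calls for convex $\frac\Delta2$-Lipschitz functions [22]. Both classes satisfy (0.1)–(0.2).

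If $S^2\ge8$ and $T^2\ge512$, Theorem 4.1 with $\mu=4\varepsilon/R^2$ gives $\Omega(ST)$. Otherwise $ST=O(1+S+T^2)$, and there is nothing more to prove for this term.

Finally, $\sqrt{L\delta}\,r\le\frac L4r^2+\delta$. So a weak $(0,\sqrt{L\delta},L/2,\mu)$-model is also a weak $(\delta,0,L,\mu)$-model. The same argument then gives $\Omega(S^2\sqrt{\delta/\varepsilon})$, unless this term is already $O(1+S)$. ∎

Theorem 4.1 and the last substitution also show that the middle term of (2.4) cannot be improved.

The next corollary modifies $f$ near the queries of a deterministic method. Such local modifications are used for stationarity problems in [23].

**Corollary 4.2.** *If the method in Theorem 4.1 is deterministic, it also has error above $\frac32\varepsilon$ on a $C^\infty$ function whose true gradient gives an exact weak $(0,2\Delta,L,\mu)$-model.*

*Proof.* Take an instance on which all queries are good. Let $x^j$ be the distinct gradient queries and $e_j=g(x^j)-\nabla f(x^j)$. Choose smooth cutoffs $\xi_j$ with values in $[0,1]$, equal to 1 near $x^j$. Take their supports small and disjoint, avoiding $x_*$ and all other queries. Put
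$$\tilde f(x)=f(x)+\sum_j\nu\tanh\big(\langle e_j,x-x^j\rangle/\nu\big)\,\xi_j(x).$$
Then $\tilde f=f$ at all queries and $\nabla\tilde f(x^j)=g(x^j)$, so the method behaves identically on $\tilde f$.

On the support of $\xi_j$ we have $\tilde f=f+O(\nu)$ and $\nabla\tilde f=\nabla f+\alpha(x)e_j+O(\nu)$, with $\alpha(x)\in[0,1]$. At $x^j$, the quantity $\kappa$ is strictly positive for both $\nabla f$ and $g$, hence for all their convex combinations. Choose the supports small, and then $\nu$ small. Then (0.2) holds for $\tilde f$, the point $x_*$ remains its minimizer, and $\|\nabla\tilde f-\nabla f\|\le\Delta$. The last inequality gives (0.1) with $2\Delta$. ∎

**Remark 4.1.** For exact models with $T=\sqrt S$, deterministic methods therefore need order $S^{3/2}$ gradients. The randomized method of Theorem 3.2 needs only $O(S)$.

It remains to justify the restriction to composite models. For $T=O(1)$ and $\delta=0$, Theorem 2.1 gives $O(1+S)$ gradients. No such bound holds for arbitrary convex $\psi$.

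**Theorem 4.2.** *Let an oracle call at $x$ return $f(x)$ and the whole function $\psi(\cdot,x)$. For $T=10\sqrt2$ and arbitrarily large $S$, every deterministic method needs $\Omega(S^2/\ln S)$ calls on some Lipschitz function with a weak $(0,\Delta,L,0)$-model.*

*Proof.* Let $M\ge4$ be even, and keep $v_i$, $x_i$, $x_*$ and $Q$ as above. Put
$$\Lambda=\ln(1+8M),\qquad L=200\Lambda,\qquad\Delta=\frac{10}{\sqrt M},\qquad\eta=\frac1{320M\Lambda},$$
$$\gamma_i(x)=\min\Big\{1,\;\eta^{-1}\max_{j\ge i}(x_j)_+\Big\},\qquad D(x)=\sum_{i=2}^M\gamma_{i-1}(x)(1-x_i)^2,$$
$$F=2-\frac{\ln(1+D)}\Lambda,\qquad f=(1-\gamma_{M/2})F.$$
On the ball $\mathcal B=\{\|x-x_*\|^2\le8M\}\supset Q$ we have $1\le F\le2$ and $f\ge0=f(x_*)$.

Fix $x\in Q$. Let $k$ be the last index with $x_k\ne0$, or $0$ if there is none. Let $P$ be the projector onto the span of $v_1,\dots,v_{\min\{k+1,M\}}$, and put $q=P(x_*-x)$. We claim that
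$$f(y)\le(1-t)f(x)+\omega(\|y-x\|)\quad\text{if }y\in\mathcal B,\ P(y-x)=tq,\ t\in[0,1]. \tag{4.4}$$

For such $y$ we have $\gamma_i(y)\ge\gamma_i(x)$ for all $i$. So (4.4) holds if $f(x)=0$. It also holds if $\|y-x\|\ge\frac12$, since then $\omega\ge2$. In the remaining case it suffices to prove (4.4) with $F$ in place of $f$.

If $k\le M-2$, then $x_{k+1}=0$ and $\|q\|\ge1$. If $k\ge M-1$, then $\|q\|^2\ge M/4\ge1$, because $f(x)>0$ forces $x_j<\eta$ for $j\ge M/2$. Since $t\|q\|\le\|y-x\|$, we get $t\le\frac12$.

Put $\zeta=\frac14\min\{1,t/\eta\}$ if $k\le M-2$, and $\zeta=0$ otherwise. In the first case $y_{k+1}=t$ and $|y_{k+2}|\le\frac12$, so the term $i=k+2$ of $D(y)$ is at least $\zeta$. All terms of $D(x)$ with $i\ge k+2$ vanish. Hence
$$D(y)\ge(1-t)^2D(x)+\zeta,\qquad1+D(x)\le2\|q\|^2.$$
Using $2\ln(1-t)\ge-3t$, $\;\ln(1+\alpha)\ge\alpha/2$ on $[0,1]$, and $F\le2$, we obtain
$$F(y)-(1-t)F(x)\le5t-\frac\zeta{4\Lambda\|q\|^2}.$$
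There are three cases for the right side.

- If $k\ge M-1$, it is at most $\Delta t\|q\|$.
- If $k\le M-2$ and $t\le\eta$, it is nonpositive, because $\|q\|^2\le4M$.
- If $k\le M-2$ and $t>\eta$, it is at most $100\Lambda t^2\|q\|^2$, by the arithmetic–geometric mean inequality.

This proves (4.4).

Let $K\ge2$ be a common Lipschitz constant on $\mathcal B$ of the functions $f-\omega(\|\cdot-x\|)$, $x\in Q$. It can be chosen independently of the frame. Define
$$\psi(y,x)=\min_{0\le t\le1}\big\{K\|P(y-x)-tq\|-tf(x)\big\}.$$
This function is convex in $y$. We have $\psi(x,x)=0$, because $f(x)\le2\|q\|$. Taking $t=1$ gives $\psi(x_*,x)\le-f(x)$, which is (0.2).

For $y\in Q$ and a minimizing $t$, put $y'=y-P(y-x)+tq$. Then $P(y'-x)=tq$ and
$$\|y'-x_*\|^2=(1-t)^2\|q\|^2+\|(I-P)(y-x_*)\|^2\le8M.$$
Applying (4.4) at $y'$ and the Lipschitz bound between $y$ and $y'$ gives (0.1).

Finally, take $n\ge2M$ and choose $v_j$ orthogonal to the first $j$ queries. This is consistent, since the $j$-th answer then depends only on $v_1,\dots,v_j$. At the first $M/2$ queries we have $\gamma_{M/2}=0$, so $f\ge1$. With $\varepsilon=\frac12$ and $R^2=M/2$, we get $T=10\sqrt2$ and $S^2=200M\Lambda$. Thus $M/2=\Omega(S^2/\ln S)$. ∎

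## Conclusion

A composite model that is a lower bound only at the solution is enough for acceleration. The optimal complexity is (0.4). One deterministic method attains it in gradient evaluations without knowing $\delta$, $\Delta$ or $L$. Compared with global lower models, the price is a term of order $\varepsilon^{-3/2}$ in which smoothness and inexactness multiply.

For $\delta=\mu=0$, the orders of the number of gradient (or model) evaluations compare as follows.

| Weak model | Methods | Upper bound | Lower bound |
|---|---|---|---|
| arbitrary convex $\psi$, $T=10\sqrt2$ | deterministic | $S^2$ (known) | $S^2/\ln S$ |
| composite | deterministic or randomized | $S+ST+T^2$ | $S+ST+T^2$ |
| exact | deterministic | $S+ST+T^2$ | $S+ST+T^2$ |
| exact | randomized | $S+T^2$ | $S+T^2$ (known) |

The classical lower bounds $S$ and $T^2$ are quoted for the total number of oracle calls. The bound $ST$ holds for gradient evaluations alone.

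Some limitations remain. The methods use $R$, and the restarts use $\mu$. The deterministic method needs a logarithmic factor more function values than gradients. Theorem 3.1 removes this factor, but assumes that the parameters are known. We have not treated the version of (0.2) in which the minimizer varies with $x$.
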